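# The Geometry of Fragility in Optimized Linear Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Glynn showed that in a Gaussian multi-armed bandit, every algorithm attaining the Lai–Robbins bound has a truncated Cauchy regret tail. We determine how far this result extends when the mean rewards follow a linear model. The number of plays of a sub-optimal action has a Cauchy tail under every asymptotically optimal algorithm if and only if that action is the best one on some facet of the cone generated by the actions. Structure can therefore make fragility much more severe. With an intercept and a rich action set, every optimal algorithm incurs nearly the largest possible regret with probability $T^{-1+o(1)}$. Structure can also remove fragility. If the negative of the optimal action lies in the cone, an optimal algorithm that we construct has a lighter tail, controls a higher moment of regret, and tolerates under-specified noise variances. If it does not, no optimal algorithm has any of these properties. We also find the best tail index attainable at any given environment.

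## 1. Introduction

Bandit algorithms are usually compared through their expected regret over a horizon of $T$ periods. For unrelated arms, Lai and Robbins (1985) identified the smallest constant $c$ for which a consistent algorithm can have expected regret $(c+o(1))\log T$. Graves and Lai (1997) and Lattimore and Szepesvári (2017) identified the corresponding constant when the arms are linked by a known structure, such as a linear model. Following Fan and Glynn (2025), we call an algorithm that attains this constant *optimized*.

Fan and Glynn discovered that optimized algorithms are fragile. With $K$ unrelated Gaussian arms, the regret $R(T)$ of any such algorithm satisfies $\mathbb P(R(T)>x)=x^{-1+o(1)}$ over a wide range of $x$, as a truncated Cauchy variable would. Their results also limit the damage. Only the second-best arm is forced to have a Cauchy tail. Under KL-UCB, the probability of spending most of the horizon on the $i$-th-best arm is $T^{-(i-1)+o(1)}$.

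Their argument lowers the means of the better arms one at a time and leaves all other means fixed. A linear model generally does not allow this, so it is unclear whether fragility comes from optimality or from the absence of structure. In this paper, we settle the question for Gaussian linear bandits with an arbitrary finite action set $\mathcal A\subset\mathbb R^d$. Theorem 1 shows that optimality forces a Cauchy tail on a sub-optimal action exactly when that action is the best one on some facet of the cone generated by $\mathcal A$.

One consequence is that exploiting a correct model can make the regret tail far heavier. Consider twenty doses with increasing mean responses that lie on a quadratic curve. KL-UCB ignores the curve, and it settles on the second-worst dose with probability $T^{-18+o(1)}$. Every algorithm optimized for the quadratic model does so with probability $T^{-1+o(1)}$ (Example 2). With an intercept and features spread over a sphere of any dimension, the Cauchy tail extends almost to the largest possible regret (Example 3).

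A second consequence is that optimality does not always imply fragility, even with Gaussian rewards and unbounded means. The regret must have a Cauchy tail if and only if
$$-a^*\notin\operatorname{cone}(\mathcal A),$$
where $a^*$ is the optimal action (Corollary 1). The same condition decides whether all higher moments of regret must grow polynomially, and whether an arbitrarily small error in the noise variances can force polynomial expected regret (Corollary 2). In one example, an optimized algorithm controls every moment on an open set of environments.

Beyond the Cauchy case, Theorems 2 and 4 identify the best tail index that an optimized algorithm can have at a given environment. Theorem 3 bounds this index by the codimension of a face, which explains the integers $i-1$ of the unstructured problem.

Section 2 gives the setup. Section 3 states the tail results and the algorithm, and Section 4 treats moments and mis-specification. Theorems 2, 3 and 4 are proved in Appendices A, B and C.

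### 1.1. Related Work

Audibert et al. (2009) and Salomon and Audibert (2011) began the study of regret deviations. The latter observed that an algorithm can be trapped on an arm that has the same distribution in another environment where it is optimal. They obtained light tails in several models having no such pair of environments. Our Example 5 uses a local form of this observation.

The closest work is that of Fan and Glynn (2025). Their Theorems 1 and 2, specialized to Gaussian rewards, correspond to our Example 1. Appendix A follows their method, which combines a weak law for the numbers of plays with a change of measure.

Panda and Agrawal (2026) prove tail upper bounds for optimized algorithms in nonparametric models, and Gupta et al. (2026) obtain exact Gaussian exponents for a scale-free algorithm. Ashutosh et al. (2021) show that logarithmic regret conflicts with robustness over large distribution classes. These three papers concern unrelated arms. Simchi-Levi et al. (2023) determine the order of the trade-off between expected regret and tail risk. They extend their light-tailed policies to linear bandits, but do not study algorithms with the optimal constant.

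Asymptotically optimal algorithms for linear and other structured bandits are developed by Lattimore and Szepesvári (2017), Combes et al. (2017), Tirinzoni et al. (2020) and Kirschner et al. (2021), among others. We know of no earlier characterization of the regret tails that such optimality forces. Our algorithm borrows the estimate, verify and fall back design of Lattimore and Szepesvári. Lemma 3 is the trace argument of optimal design theory (Kiefer and Wolfowitz 1960).

## 2. Model and Preliminaries

### 2.1. The Linear Bandit Framework

The action set $\mathcal A$ consists of $K$ distinct vectors spanning $\mathbb R^d$, with $d\ge2$. An environment is a vector $\theta\in\mathbb R^d$, under which action $a$ has mean $\mu_a(\theta)=\langle a,\theta\rangle$. Successive plays of $a$ return $X_a(1),X_a(2),\dots$, which are iid $N(\mu_a(\theta),1)$ and independent across actions. An algorithm chooses each action from the past observations, possibly at random, without knowing the horizon.

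We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the resulting probability and expectation. When action $a$ has variance $\sigma_a^2$ instead of $1$, we write $\mathbb P_{\theta,\sigma}$ and $\mathbb E_{\theta,\sigma}$.

Let $N_a(T)$ be the number of plays of $a$ by time $T$, and let $\Delta_a(\theta)=\max_{a'}\mu_{a'}(\theta)-\mu_a(\theta)$. The regret is
$$R(T)=\sum_aN_a(T)\Delta_a(\theta).$$
We call $\theta$ *generic* if its $K$ means are distinct, and then denote the optimal action by $a^*$. Throughout, $\gamma\in(0,1)$ is arbitrary and $|\cdot|$ is the Euclidean norm.

### 2.2. Optimized Algorithms

Let $\lambda$ be an environment with a unique optimal action $y$. An *allocation* is a nonnegative vector $\eta=(\eta_a)_{a\ne y}$, which represents $\eta_a\log T$ plays of each action $a$. Its information in direction $u$ is
$$I_\eta(u)=\frac12\sum_{a\ne y}\eta_a\langle a,u\rangle^2 .$$

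The allocation is *feasible* if $I_\eta(u)\ge1$ whenever $u\perp y$ and $y$ is sub-optimal in $\lambda+u$. For $u\perp y$, the latter condition means that $\langle a,u\rangle>\Delta_a(\lambda)$ for some $a$. By scaling $u$, feasibility is therefore equivalent to
$$\langle a,u\rangle^2\le\Delta_a(\lambda)^2\,I_\eta(u)\qquad\text{for all }a\ne y\text{ and }u\perp y. \tag{1}$$

The feasible set $\mathcal F(\lambda)$ is closed and convex, and it contains the allocation $\eta_a=2/\Delta_a(\lambda)^2$. Define the minimal cost
$$c(\lambda)=\min_{\eta\in\mathcal F(\lambda)}\sum_{a\ne y}\eta_a\Delta_a(\lambda),$$
and let $\mathcal O(\lambda)$ be the nonempty compact set of minimizers. By (1), $I_\eta$ is positive definite on $y^\perp$ for every feasible $\eta$. In particular, $c(\lambda)>0$.

An algorithm is *consistent* if $\mathbb E_\theta[R(T)]=o(T^b)$ for all $\theta\in\mathbb R^d$ and $b>0$. Every consistent algorithm satisfies $\liminf_T\mathbb E_\lambda[R(T)]/\log T\ge c(\lambda)$. This is the lower bound of Lattimore and Szepesvári (2017), with the cost-free weight on $y$ sent to infinity.

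**Definition 1 (Optimized Algorithm).** An algorithm is optimized if it is consistent and $\limsup_T\mathbb E_\lambda[R(T)]/\log T\le c(\lambda)$ for every $\lambda$ with a unique optimal action.

## 3. Characterization of the Regret Tail

### 3.1. Facets and Cauchy Tails

Let $\operatorname{cone}(\mathcal A)$ be the set of nonnegative combinations of actions. A *face* is a set
$$F=\{a\in\mathcal A:\langle a,w\rangle=0\},\qquad\text{where }\langle a,w\rangle\ge0\text{ for all }a\in\mathcal A .$$
We call $w$ a normal of $F$. The codimension of $F$ is $d-\operatorname{rank}F$, and a *facet* is a face of codimension one.

These sets are the intersections of $\mathcal A$ with the faces of the cone. We use two standard facts (Schrijver 1986, Chapter 8). Every face other than $\mathcal A$ lies in a facet. Also, the cone is the intersection of the half-spaces $\{\langle\cdot,w\rangle\ge0\}$ over the facet normals $w$, and is $\mathbb R^d$ if there are no facets.

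**Definition 2 (Facet-Optimal Action).** An action is facet-optimal in $\theta$ if it belongs to some facet and has the largest mean in that facet.

**Theorem 1.** *Let $\theta$ be generic and let $y$ be sub-optimal.*

*(i) If $y$ is facet-optimal, then every optimized algorithm satisfies*
$$\lim_{T\to\infty}\frac{\log\mathbb P_\theta(N_y(T)>x)}{\log x}=-1\qquad\text{uniformly for }x\in[T^\gamma,(1-\gamma)T].$$

*(ii) If $y$ is not facet-optimal, then the optimized Algorithm 1 below, with any input, satisfies $\mathbb P_\theta(N_y(T)>x)\le Cx^{-k}$ for some $k>1$ and $C<\infty$, all $T$, and all $x\ge2(1+\log T)^2$.*

Thus one algorithm avoids, in all generic environments at once, every Cauchy tail that can be avoided. The proof is assembled at the end of Section 3.3.

To pass from actions to regret, define
$$\overline\Delta(\theta)=\max_{F\text{ a facet}}\ \min_{a\in F}\Delta_a(\theta),$$
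with $\overline\Delta(\theta)=0$ if there are no facets. The next result shows that the unavoidable Cauchy range ends at $\overline\Delta(\theta)T$.

**Corollary 1.** *Let $\theta$ be generic.*

*(i) $\overline\Delta(\theta)>0$ if and only if $-a^*\notin\operatorname{cone}(\mathcal A)$.*

*(ii) In that case, every optimized algorithm has $\mathbb P_\theta(R(T)>x)=x^{-1+o(1)}$ uniformly for $x\in[T^\gamma,(1-\gamma)\overline\Delta(\theta)T]$.*

*(iii) In either case, Algorithm 1 has $\mathbb P_\theta(R(T)>\overline\Delta(\theta)T+x)\le Cx^{-k}$ for some $k>1$ and $C<\infty$, all large $T$, and all $x\ge\log^3T$.*

*Proof.* The vector $-a^*$ lies outside the cone exactly when $\langle a^*,w\rangle>0$ for some facet normal $w$, that is, when some facet omits $a^*$. This is (i). For (ii), apply Theorem 1(i) to a facet-optimal action with gap $\overline\Delta(\theta)$, and use Markov's inequality for the upper bound. For (iii), actions with gap at most $\overline\Delta(\theta)$ contribute at most $\overline\Delta(\theta)T$, and Theorem 1(ii) applies to all the others. ∎

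The condition in (i) holds in every generic environment when the actions lie in an open half-space with the origin on its boundary. This includes every model with an intercept.

### 3.2. The Best Tail Index and Key Ideas

An algorithm that plays $y$ almost always learns its mean very accurately. The environments that can mislead it are therefore
$$\Lambda(\theta,y)=\{\lambda:\ y\text{ is uniquely optimal in }\lambda,\ \ \mu_y(\lambda)=\mu_y(\theta)\}.$$
With $\inf\emptyset=\infty$, define
$$\kappa(\theta,y)=\inf_{\lambda\in\Lambda(\theta,y)}\ \max_{\eta\in\mathcal O(\lambda)}I_\eta(\theta-\lambda),\qquad
\underline\kappa(\theta,y)=\inf_{\lambda\in\Lambda(\theta,y)}\ \inf_{\eta\in\mathcal F(\lambda)}I_\eta(\theta-\lambda).$$
Since $\mathcal O(\lambda)\subset\mathcal F(\lambda)$, we have $\underline\kappa\le\kappa$.

**Theorem 2.** *For every optimized algorithm, every $\theta$, and every sub-optimal $y$,*
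$$\liminf_{T\to\infty}\ \inf_{x\in[\log^3T,\,(1-\gamma)T]}\frac{\log\mathbb P_\theta(N_y(T)>x)}{\log x}\ge-\kappa(\theta,y).$$

Optimal allocations generally have no closed form. Nevertheless, the two indices can be controlled by the geometry of the action set alone.

**Theorem 3.** *Let $y$ be sub-optimal in $\theta$.*

*(i) $\underline\kappa(\theta,y)\ge\max\big\{1,\ d-\operatorname{rank}\{a:\mu_a(\theta)\le\mu_y(\theta)\}\big\}$.*

*(ii) If $y$ is the unique best action of a face of codimension $j$, then $\kappa(\theta,y)\le j$.*

*(iii) If $\underline\kappa(\theta,y)=1$, then $y$ is facet-optimal.*

The intuition for (ii) is as follows. Let $y$ be best on a facet with normal $w$, and consider $\lambda=\theta-zw$ for large $z$. The means on the facet do not move, and all other means fall in proportion to $z$. Plays on the facet reveal every component of the parameter except the one along $w$. So a single one-dimensional test rules out all the remaining actions, however many there are.

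An optimized algorithm runs this test with just enough data to make its error probability about $1/T$. When the test errs, every action off the facet is discarded together. Descending through a chain of $j$ faces costs $j$ such errors. The difficulty in proving this is that the test accounts for a vanishing fraction of the regret as $z\to\infty$. Appendix B uses an exchange argument to show that exact optimality still determines its size.

**Example 1 (Unrelated arms).** Let $\mathcal A$ be the standard basis of $\mathbb R^K$, and let $\theta$ be generic. Every subset of $\mathcal A$ is a face. Parts (i) and (ii) give $\underline\kappa=\kappa=i-1$ for the $i$-th-best arm, which is the index found by Fan and Glynn. Here $\overline\Delta(\theta)$ is the *smallest* positive gap.

**Example 2 (Polynomial response).** Let $a_j=(1,t_j,\dots,t_j^{d-1})$, with $t_1<\dots<t_K$ and $3\le d\le K$. Suppose that the means increase strictly with $j$. Then
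$$\underline\kappa(\theta,a_j)=\kappa(\theta,a_j)=\max\{1,d-j\},\qquad j<K .$$
The lower bound is part (i). For the upper bound, identify normals with polynomials of degree below $d$ that are nonnegative at every $t_i$.

If $j\le d-2$, then $\prod_{i\le j}(t-t_i)$ defines the face $\{a_1,\dots,a_j\}$, of codimension $d-j$. If $j\ge d-1$, then
$$(t-t_{j-1})(t-t_j)\prod_{i\le d-3}(t-t_i)$$
defines a facet whose best action is $a_j$.

The case $d=K$ is Example 1. Each coefficient removed from the model lowers every index by one, until that index reaches the Cauchy value.

**Example 3 (Nearly maximal regret).** Let $\mathcal A=\{(1,v):v\in V\}$, where $V$ is a finite subset of the unit sphere that comes within $\delta<1/2$ of every point of the sphere. Let $\theta=(\alpha,\beta)$ be generic, with largest gap $\Delta_{\max}$.

A facet consists of the points of $V$ nearest to some unit vector, so its diameter is at most $2\delta$. The worst action forms a face and hence lies in a facet. Since $\Delta_{\max}\ge2(1-\delta)|\beta|\ge|\beta|$,
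$$\overline\Delta(\theta)\ge\Delta_{\max}-2\delta|\beta|\ge(1-2\delta)\Delta_{\max}.$$
For small $\delta$, the Cauchy tail covers almost the entire possible range of the regret.

### 3.3. Tail Probability Upper Bounds

We now construct an algorithm that matches Theorem 2. Its input is an arbitrary reference environment $\theta_0$, which serves to select among allocations of nearly equal cost.

Let $\bar X_a(n)$ be the average of the first $n$ rewards of $a$. To *bring $a$ up to $n$* means to play it until it has been played at least $n$ times in total. In epoch $L$, put
$$\varepsilon=L^{-1/8},\qquad B=\log(L+2),\qquad n_0=\lceil\varepsilon L\rceil .$$
For $\lambda$ with unique optimal action $y$, define the penalized cost
$$\Phi_\lambda(\eta)=\sum_{a\ne y}\eta_a\Delta_a(\lambda)-\varepsilon I_\eta(\theta_0-\lambda)+\varepsilon^2|\eta|^2 .$$
It is strongly convex in $\eta$, so it has a unique minimizer over $\mathcal F(\lambda)$.

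**Algorithm 1.** For $L=1,2,\dots$:

1. *Estimate.* Bring every action up to $n_0$. Let $\hat\lambda$ minimize $\sum_a(\bar X_a(n_0)-\langle a,\lambda\rangle)^2$, and let $\hat y$ be optimal in $\hat\lambda$. If $|\hat\lambda|>B$ or $\min_{a\ne\hat y}\Delta_a(\hat\lambda)<1/B$, go to Step 4.
2. *Explore.* Let $\hat\eta$ minimize $\Phi_{\hat\lambda}$ over $\mathcal F(\hat\lambda)$. Set $n_{\hat y}=L^2$ and $n_a=\min\{L^2,\ n_0+\lceil(1+\varepsilon)\hat\eta_aL\rceil\}$ for $a\ne\hat y$. Bring each $a$ up to $n_a$.
3. *Verify.* If $|\bar X_a(n_a)-\langle a,\hat\lambda\rangle|\le\varepsilon^3$ for all $a$, set $y_L=\hat y$ and go to Step 5.
4. *Fall back.* Bring every action up to $L^2$, and let $y_L$ maximize $\bar X_a(L^2)$.
5. *Commit.* Play $y_L$ for $\lceil e^L\rceil$ periods.

For sub-optimal $y$, call $k\in[1,\infty)$ *admissible* for $(\theta,y)$ if $k\le\underline\kappa(\theta,y)$, or if $\theta=\theta_0$ and $k<\kappa(\theta_0,y)$. By Theorem 3(i), $k=1$ is always admissible.

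**Theorem 4.** *For every $\theta_0$, Algorithm 1 is optimized and has the following properties.*

*(i) If $k$ is admissible for $(\theta,y)$, there is $C<\infty$ such that $\mathbb P_\theta(N_y(T)>x)\le Cx^{-k}$ for all $T$ and all $x\ge2(1+\log T)^2$.*

*(ii) Let $\theta$ have a unique optimal action. Let $p,s\ge1$ be such that $ps$ is admissible for every sub-optimal action. If $\sigma_a^2\le s$ for all $a$, then*
$$\limsup_{T\to\infty}\frac{\mathbb E_{\theta,\sigma}[R(T)^p]^{1/p}}{\log T}\le c(\theta).$$

By Theorems 2 and 4(i), $\kappa(\theta_0,y)$ is exactly the best tail index that an optimized algorithm can have at $\theta_0$. It is attained for all $y$ simultaneously.

*Proof of Theorem 1.* If $y$ is facet-optimal, Theorem 3 gives $\kappa(\theta,y)=1$. Theorem 2 then gives the lower bound in (i). The upper bound follows from Markov's inequality, since $\mathbb E_\theta[N_y(T)]=O(\log T)$. If $y$ is not facet-optimal, parts (i) and (iii) of Theorem 3 give $\underline\kappa(\theta,y)>1$, and Theorem 4(i) applies. ∎

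**Remark 1.** Algorithm 1 attains $\kappa$ at $\theta_0$ and wherever $\underline\kappa=\kappa$, as in Examples 1 and 2. We do not know whether, for every action set, a single algorithm attains $\kappa$ at all environments. Theorem 1 and Corollaries 1 and 2 do not depend on this question.

## 4. Illustrations of Fragility and of Its Absence

### 4.1. Higher Moments and Mis-specified Variances

Fan and Glynn describe two further forms of fragility: polynomial growth of higher moments, and loss of consistency under slight mis-specification. In linear bandits, the condition of Corollary 1 governs both.

**Corollary 2.** *Let $\theta$ be generic.*

*(i) Suppose that $-a^*\notin\operatorname{cone}(\mathcal A)$. Then every optimized algorithm has $\mathbb E_\theta[R(T)^p]=T^{p-1+o(1)}$ for all $p>1$. Moreover, for each $s>1$ there are variances $\sigma_a^2\in\{1,s\}$ under which every optimized algorithm has*
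$$\mathbb E_{\theta,\sigma}[R(T)]\ge T^{1-1/s-o(1)} .$$

*(ii) Suppose that $-a^*\in\operatorname{cone}(\mathcal A)$. Then there is $k>1$ such that Algorithm 1 has $\mathbb E_\theta[R(T)^k]\sim(c(\theta)\log T)^k$. It also has $\mathbb E_{\theta,\sigma}[R(T)]\le(c(\theta)+o(1))\log T$ whenever all $\sigma_a^2\le k$.*

*Proof.* In (i), the moment lower bound follows from Corollary 1(ii). The upper bound follows from $R(T)^p\le(T\max_a\Delta_a(\theta))^{p-1}R(T)$. The statement about variances is proved at the end of Appendix B.

In (ii), no sub-optimal action is facet-optimal. By Theorem 3, some $k>1$ is admissible for all of them. Apply Theorem 4(ii) with $(p,s)=(k,1)$ and with $(p,s)=(1,k)$. The matching moment lower bound follows from Jensen's inequality and the lower bound in Section 2.2. ∎

### 4.2. Optimality Without Fragility

**Example 4 (Symmetric actions).** Suppose that $\mathcal A=-\mathcal A$ and $\theta$ is generic. A uniquely optimal action then has a positive mean in any environment, so $\underline\kappa(\theta,y)=\infty$ when $\mu_y(\theta)\le0$. For any other sub-optimal $y$,
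$$\underline\kappa(\theta,y)\ge\big(\mu_{a^*}(\theta)/\mu_y(\theta)\big)^2 .$$

To see this, take $\lambda\in\Lambda(\theta,y)$ and $\eta\in\mathcal F(\lambda)$. Write $I=I_\eta(\theta-\lambda)\ge1$ and $m=|\langle a^*,\lambda\rangle|$. Constraint (1) for $a^*$ and $-a^*$ gives $|\langle a^*,\theta-\lambda\rangle|\le(\mu_y(\theta)-m)\sqrt I$. Hence
$$\mu_{a^*}(\theta)\le m+(\mu_y(\theta)-m)\sqrt I\le\mu_y(\theta)\sqrt I.$$

Now take a symmetric $V$ in Example 3, on a sphere in at least two dimensions, with true intercept $\alpha=0$. If the intercept is unknown, every optimized algorithm incurs nearly maximal regret with probability $T^{-1+o(1)}$. If it is known, Algorithm 1 does so with probability smaller than any power of $1/T$.

**Example 5 (Known average).** Consider $K\ge3$ arms whose means are known to sum to zero. The actions are the vertices of a simplex centered at the origin of $\mathbb R^{K-1}$. A uniquely optimal arm again has a positive mean.

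On the open set where $K-1$ of the means are negative, every $\Lambda(\theta,y)$ with $y$ sub-optimal is therefore empty. There, Algorithm 1 has $\mathbb E_\theta[R(T)^p]\sim(c(\theta)\log T)^p$ for every $p\ge1$, with $c(\theta)>0$. Its expected regret remains logarithmic whatever the true variances are.

## Appendix A. Proof of Theorem 2

Fix an optimized algorithm and an environment $\lambda$ with unique optimal action $y$. Let $\eta(T)=(N_a(T)/\log T)_{a\ne y}$. By Markov's inequality, this sequence is tight under $\mathbb P_\lambda$.

Consider any $(\theta,\sigma)$ with $\mu_y(\theta)=\mu_y(\lambda)$ and $\sigma_y=1$. The Kullback–Leibler divergence of $N(\mu_a(\lambda),1)$ from $N(\mu_a(\theta),\sigma_a^2)$ is
$$D_a=\frac{\langle a,\theta-\lambda\rangle^2}{2\sigma_a^2}+\frac12\big(\log\sigma_a^2+\sigma_a^{-2}-1\big). \tag{2}$$

**Lemma 1.** *Suppose that $\mathbb P_\lambda\big(\sum_{a\ne y}\eta_a(T)D_a\le b\big)$ is bounded away from zero along a sequence of horizons. Then $\mathbb P_{\theta,\sigma}(N_y(T)>(1-\gamma)T)\ge T^{-b-o(1)}$ along that sequence.*

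*Proof.* The log-likelihood ratio of $\mathbb P_\lambda$ to $\mathbb P_{\theta,\sigma}$ at time $T$ is $\ell_T=\sum_{a\ne y}S_a(N_a(T))$. Here $S_a$ is a random walk with drift $D_a$ under $\mathbb P_\lambda$.

For fixed $M$, the strong law gives $\max_{n\le M\log T}|S_a(n)-nD_a|=o(\log T)$ almost surely. By tightness, $\ell_T/\log T-\sum_a\eta_a(T)D_a\to0$ and $N_y(T)/T\to1$ in probability. So for each $\delta>0$, the event
$$E_T=\{\ell_T\le(b+\delta)\log T,\ N_y(T)>(1-\gamma)T\}$$
eventually has $\mathbb P_\lambda$-probability bounded away from zero along the sequence. Finally,
$$\mathbb P_{\theta,\sigma}(E_T)=\mathbb E_\lambda[e^{-\ell_T};E_T]\ge T^{-b-\delta}\,\mathbb P_\lambda(E_T).\qquad∎$$

**Lemma 2.** *The distance from $\eta(T)$ to $\mathcal O(\lambda)$ tends to zero in $\mathbb P_\lambda$-probability.*

*Proof.* Let $u\perp y$ be such that $y$ is sub-optimal in $\lambda+u$. Consistency and Markov's inequality give $\mathbb P_{\lambda+u}(N_y(T)>T/2)\le T^{-1+o(1)}$. By Lemma 1, $\mathbb P_\lambda(I_{\eta(T)}(u)\le b)\to0$ for every $b<1$.

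Let the random vector $\eta$ be any subsequential weak limit of $\eta(T)$. Almost surely, $I_\eta(u)\ge1$ for a countable dense set of such $u$, and hence for all of them by continuity. Thus $\eta\in\mathcal F(\lambda)$, and its cost is at least $c(\lambda)$.

By Fatou's lemma and Definition 1, the expected cost of $\eta$ is at most $c(\lambda)$. Hence $\eta\in\mathcal O(\lambda)$ almost surely. Tightness completes the proof. ∎

Together, the two lemmas give
$$\liminf_{T\to\infty}\frac{\log\mathbb P_{\theta,\sigma}(N_y(T)>(1-\gamma)T)}{\log T}\ge-\max_{\eta\in\mathcal O(\lambda)}\sum_{a\ne y}\eta_aD_a . \tag{3}$$

*Proof of Theorem 2.* We may assume that $\kappa(\theta,y)<\infty$. With unit variances, the sum in (3) is $I_\eta(\theta-\lambda)$. Optimizing over $\lambda\in\Lambda(\theta,y)$ gives
$$\mathbb P_\theta(N_y(S)>(1-\gamma)S)\ge S^{-\kappa(\theta,y)-o(1)}\qquad\text{as }S\to\infty.$$
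For $x$ in the stated range, take $S=\lceil x/(1-\gamma)\rceil\le T$. Then $\{N_y(T)>x\}$ contains $\{N_y(S)>(1-\gamma)S\}$. Also, $S\to\infty$ and $\log S/\log x\to1$ uniformly in $x$. ∎

## Appendix B. Proof of Theorem 3

### B.1. Parts (i) and (iii)

**Lemma 3.** *Let $y$ be uniquely optimal in $\lambda$, let $\eta\in\mathcal F(\lambda)$, and let $y\in S\subset\mathcal A$. Then*
$$\frac12\sum_{a\notin S}\eta_a\Delta_a(\lambda)^2\ge d-\operatorname{rank}S .$$

*Proof.* Let $j=d-\operatorname{rank}S$, which we may assume is positive. The form $I_\eta$ is positive definite on $S^\perp\subset y^\perp$. Choose a basis $u_1,\dots,u_j$ of $S^\perp$ that is orthonormal for $I_\eta$. By (1),
$$\sum_i\langle a,u_i\rangle^2=\max\{\langle a,u\rangle^2:u\in S^\perp,\ I_\eta(u)=1\}\le\Delta_a(\lambda)^2 .$$
Therefore
$$j=\sum_iI_\eta(u_i)=\frac12\sum_{a\notin S}\eta_a\sum_i\langle a,u_i\rangle^2\le\frac12\sum_{a\notin S}\eta_a\Delta_a(\lambda)^2.\qquad∎$$

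Put $g_a=\mu_a(\theta)-\mu_y(\theta)$. For $\lambda\in\Lambda(\theta,y)$,
$$\langle a,\theta-\lambda\rangle=\Delta_a(\lambda)+g_a . \tag{4}$$
Hence, for $\eta\in\mathcal F(\lambda)$ and any action with $g_a>0$, constraint (1) gives
$$I_\eta(\theta-\lambda)\ge\big(1+g_a/\Delta_a(\lambda)\big)^2>1. \tag{5}$$

*Proof of (i).* The bound $\underline\kappa\ge1$ follows from (5). The rank bound follows from (4) and Lemma 3 with $S=\{a:g_a\le0\}$. ∎

*Proof of (iii).* Choose $\lambda_n\in\Lambda(\theta,y)$ and $\eta^n\in\mathcal F(\lambda_n)$ with $I_{\eta^n}(u_n)\to1$, where $u_n=\theta-\lambda_n$. Pass to a subsequence along which each $\Delta_a(\lambda_n)$ either stays bounded or tends to infinity.

Let $S$ be the set of actions of the first kind. It contains $y$, and by (5) it contains no action with $g_a>0$. It remains to show that $S$ is a facet.

For $a\notin S$, (4) gives $\langle a,u_n\rangle/\Delta_a(\lambda_n)\to1$. By Lemma 3,
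$$I_{\eta^n}(u_n)\ge(1-o(1))(d-\operatorname{rank}S).$$
Hence $\operatorname{rank}S\ge d-1$.

Let $p_n$ be the orthogonal projection of $u_n$ onto the span of $S$. It is bounded, because $\langle a,p_n\rangle=\langle a,u_n\rangle$ is bounded for each $a\in S$. The vector $w_n=u_n-p_n$ is orthogonal to $S$, and $\langle a,w_n\rangle\to\infty$ for $a\notin S$. Since $S\ne\mathcal A$, for large $n$ the set $S$ is a face with nonzero normal $w_n$. So its rank is exactly $d-1$. ∎

### B.2. Part (ii)

Let $F$ be a facet with normal $w$, and let $y\in F$. Put $h_a=\langle a,w\rangle$ and $U=\{y,w\}^\perp$. Split $I_\eta=I^F_\eta+I^{\rm out}_\eta$ according to whether $a\in F$.

Let $\lambda$ be such that $\rho_a:=\langle y-a,\lambda\rangle$ is positive for all $a\in F\setminus\{y\}$. The actions in $F$ define a smaller bandit in the space $w^\perp$. An allocation is feasible for that bandit if
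$$\langle a,v\rangle^2\le\rho_a^2\,I^F_\eta(v)\qquad\text{for all }a\in F\setminus\{y\}\text{ and }v\in U. \tag{6}$$
Write $c_F$ for its minimal cost and $\mathcal O_F$ for its set of optimal allocations. These definitions also make sense in dimensions zero and one, with empty sums equal to zero.

Set $\lambda_z=\lambda-zw$. For large $z$, action $y$ is uniquely optimal in $\lambda_z$, and $\Delta_a(\lambda_z)=\rho_a+zh_a$.

**Lemma 4.** *Choose any $\eta^z\in\mathcal O(\lambda_z)$, and put $J_z=I_{\eta^z}(w)$. As $z\to\infty$, the restriction of $\eta^z$ to $F$ is bounded, all its limit points lie in $\mathcal O_F$, and*
$$\limsup_{z\to\infty}z^2J_z\le1 .$$

*Proof.* Below, constants $C$ depend only on $\mathcal A$, $w$ and $\lambda$. Since $F$ spans $w^\perp$ and $h_a>0$ off $F$, every $v\in U$ and every allocation $\zeta$ satisfy
$$|v|\le C\max_{a\in F}|\langle a,v\rangle|,\qquad I^{\rm out}_\zeta(v)\le C|v|^2I_\zeta(w). \tag{7}$$

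*Step 1: a sufficient condition for feasibility.* Fix $q>1$. We claim that for all large $z$, every allocation $\zeta$ satisfying (6) and $z^2I_\zeta(w)\ge q$ belongs to $\mathcal F(\lambda_z)$.

Write $u\perp y$ as $u=v+\tau w$ with $v\in U$. For $a\in F$, constraint (1) follows from (6), because $\langle a,u\rangle=\langle a,v\rangle$ and $I_\zeta(u)\ge I^F_\zeta(v)$. By (7), this also gives $|v|\le C\sqrt{I_\zeta(u)}$.

The triangle inequality for the seminorm $\sqrt{I^{\rm out}_\zeta}$ gives
$$|\tau|\sqrt{I_\zeta(w)}\le\sqrt{I_\zeta(u)}+C|v|\sqrt{I_\zeta(w)} .$$
Thus $|\tau|\le(z/\sqrt q+C)\sqrt{I_\zeta(u)}$. For $a\notin F$ and large $z$,
$$|\langle a,u\rangle|\le(zh_a/\sqrt q+C)\sqrt{I_\zeta(u)}\le(zh_a+\rho_a)\sqrt{I_\zeta(u)} .$$
This proves the claim.

*Step 2: the allocation on the facet.* Extend an element of $\mathcal O_F$ by placing weight $4/(zh_a)^2$ on one action $a\notin F$. Step 1 with $q=2$ shows that the result is feasible. Therefore
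$$c(\lambda_z)\le c_F+O(1/z). \tag{8}$$
It follows that $\eta^z$ is bounded on $F$. Its cost off $F$ is at least $zJ_z/C$, so $J_z=O(1/z)$.

Feasibility of $\eta^z$ gives $\langle a,v\rangle^2\le\rho_a^2I_{\eta^z}(v)$ for $a\in F$ and $v\in U$. By (7), there is a constant $C_1$ with $I^{\rm out}_{\eta^z}(v)\le C_1J_zI_{\eta^z}(v)$. Hence
$$I^F_{\eta^z}(v)\ge(1-C_1J_z)I_{\eta^z}(v),$$
and so $\eta^z/(1-C_1J_z)$ satisfies (6). Every limit point of the restriction to $F$ therefore satisfies (6), and by (8) it lies in $\mathcal O_F$.

*Step 3: the allocation off the facet.* Suppose that for some $q>1$, we have $z^2J_z\ge q^2$ along a sequence $z\to\infty$. Define
$$\zeta_a=\begin{cases}\eta^z_a/(1-C_1J_z),&a\in F\setminus\{y\},\\ \eta^z_a/q,&a\notin F.\end{cases}$$
By Steps 1 and 2, $\zeta\in\mathcal F(\lambda_z)$ for large $z$ in the sequence.

Compared with $\eta^z$, the cost of $\zeta$ on $F$ is larger by at most $CJ_z$. Its cost off $F$ is smaller by at least $(1-1/q)zJ_z/C$. Since $J_z>0$, the allocation $\zeta$ is strictly cheaper for large $z$. This contradicts the optimality of $\eta^z$. ∎

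*Proof of (ii).* We use induction on $j$, over all action sets, and allow $y$ to be optimal. If $j=0$, take $\lambda=\theta$ in the definition of $\kappa$.

Now let $y$ be the unique best action of a face $G$ of codimension $j\ge1$. Choose a facet $F\supset G$. Then $G$ is a face of codimension $j-1$ for the smaller bandit. Given $\delta>0$, the induction hypothesis provides $u\in U$ such that $y$ is the unique best action of $F$ in $\lambda=\theta-u$, and
$$\max_{\eta\in\mathcal O_F}I^F_\eta(u)\le j-1+\delta .$$

For large $z$, we have $\lambda_z\in\Lambda(\theta,y)$ and $\theta-\lambda_z=u+zw$. Let $\eta^z$ maximize $I_\eta(u+zw)$ over $\mathcal O(\lambda_z)$. By (7),
$$\kappa(\theta,y)\le I_{\eta^z}(u+zw)\le I^F_{\eta^z}(u)+(z+C|u|)^2J_z .$$
By Lemma 4, the upper limit of the right side is at most $j+\delta$. Let $\delta\downarrow0$. ∎

*Proof of the variance statement in Corollary 2(i).* Let $F$ be a facet omitting $a^*$, and let $y$ be its best action. Set $\sigma_a^2=1$ on $F$ and $\sigma_a^2=s$ off $F$.

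Apply (3) with $\lambda_z=\theta-zw$. By (2), $D_a=0$ on $F$. For $\eta^z\in\mathcal O(\lambda_z)$,
$$\sum_a\eta^z_aD_a\le z^2J_z/s+C_sJ_z,$$
where $C_s$ does not depend on $z$. By Lemma 4, the upper limit of the right side is at most $1/s$. Hence $\mathbb P_{\theta,\sigma}(N_y(T)>T/2)\ge T^{-1/s-o(1)}$. Multiplying by $\Delta_y(\theta)T/2$ gives the result. ∎

## Appendix C. Proof of Theorem 4

Fix $\theta$, $\theta_0$, and variances $\sigma_a^2\le s$, with $s\ge1$. We write $\mathbb P$ for $\mathbb P_{\theta,\sigma}$ and $\|\cdot\|_p$ for the corresponding $L^p$ norm.

Estimates for an epoch $L$ are asserted for all $L$ beyond a deterministic threshold. The notation $\tilde O(\cdot)$ hides a constant times a power of $B=\log(L+2)$. The hidden constants depend on neither $L$ nor the data.

**Lemma 5.** *Fix $C_0$. Suppose that Step 2 is reached in epoch $L$ and that $|\lambda-\hat\lambda|\le C_0\varepsilon^3$. Then $\hat y$ is uniquely optimal in $\lambda$, and $\hat\eta$ and all elements of $\mathcal O(\lambda)$ have norm $\tilde O(1)$. Moreover, for some $r=1+\tilde O(\varepsilon^3)$, the allocation $\bar\eta=r\hat\eta$ satisfies*
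$$\bar\eta\in\mathcal F(\lambda),\qquad\Phi_\lambda(\bar\eta)\le\min_{\mathcal F(\lambda)}\Phi_\lambda+\tilde O(\varepsilon^3). \tag{9}$$

*Proof.* The gaps of the actions $a\ne\hat y$ in $\hat\lambda$ lie between $1/B$ and $O(B)$. They change by $O(\varepsilon^3)$ on passing to $\lambda$. So $\hat y$ remains uniquely optimal, and the squared gaps agree up to a factor $r=1+\tilde O(\varepsilon^3)$. By (1),
$$r\mathcal F(\hat\lambda)\subset\mathcal F(\lambda),\qquad r\mathcal F(\lambda)\subset\mathcal F(\hat\lambda).$$

In both $\Phi_\lambda$ and $\Phi_{\hat\lambda}$, the linear coefficients lie between $1/(2B)$ and $O(B)$. Comparison with the feasible allocation $2/\Delta_a^2$ shows that both minimizers have norm $\tilde O(1)$. The same comparison applies to $\mathcal O(\lambda)$.

For allocations of this size, exchanging $\lambda$ and $\hat\lambda$, or multiplying the allocation by $r$, changes $\Phi$ by $\tilde O(\varepsilon^3)$. If $\eta'$ minimizes $\Phi_\lambda$ over $\mathcal F(\lambda)$, then $\Phi_{\hat\lambda}(\hat\eta)\le\Phi_{\hat\lambda}(r\eta')$, and (9) follows. ∎

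In particular, the cap $L^2$ in Step 2 is inactive for large $L$.

**Commitments to a sub-optimal action.** Let $y$ be sub-optimal in $\theta$, and let $k$ be admissible. We show that
$$\mathbb P(y_L=y)\le\exp\Big(-\frac{kL+L^{7/8}/4}{s}\Big). \tag{10}$$

Step 4 selects $y$ with probability at most $\exp(-L^2\Delta_y(\theta)^2/(4s))$. The probability that $|\bar X_y(L^2)-\mu_y(\theta)|>\varepsilon^3$ is at most $2\exp(-L^{5/4}/(2s))$. Both are negligible compared with the right side of (10).

It remains to consider the event $E$ on which Step 3 selects $y$ and $|\bar X_y(L^2)-\mu_y(\theta)|\le\varepsilon^3$. On $E$, we have $|\langle y,\theta-\hat\lambda\rangle|\le2\varepsilon^3$. So there is $\lambda$ within $O(\varepsilon^3)$ of $\hat\lambda$ with $\mu_y(\lambda)=\mu_y(\theta)$. (If $y=0$, take $\lambda=\hat\lambda$.) By Lemma 5, $\lambda\in\Lambda(\theta,y)$. In particular, $E$ is empty if $\Lambda(\theta,y)$ is empty.

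We claim that $I_{\bar\eta}(\theta-\lambda)\ge k$ on $E$. If $k\le\underline\kappa(\theta,y)$, this holds because $\bar\eta$ is feasible. Otherwise $\theta=\theta_0$ and $k<\kappa(\theta_0,y)$. In that case, (9) gives, for every $\eta\in\mathcal O(\lambda)$,
$$c(\lambda)-\varepsilon I_{\bar\eta}(\theta_0-\lambda)\le\Phi_\lambda(\bar\eta)\le c(\lambda)-\varepsilon I_\eta(\theta_0-\lambda)+\tilde O(\varepsilon^2).$$
Hence $I_{\bar\eta}(\theta_0-\lambda)\ge\kappa(\theta_0,y)-\tilde O(\varepsilon)\ge k$, as claimed.

For a vector $n$ of sample sizes, define
$$Z(n)=\frac12\sum_{a\ne y}n_a\big(\bar X_a(n_a)-\mu_a(\theta)\big)^2 .$$
On $E$, the sample sizes from Step 2 satisfy $n_a\ge(1+\varepsilon)\hat\eta_aL$ and $|\bar X_a(n_a)-\mu_a(\lambda)|=O(\varepsilon^3)$. The triangle inequality gives
$$\sqrt{\frac{Z(n)}{(1+\varepsilon)L}}\ge\sqrt{I_{\hat\eta}(\theta-\lambda)}-\tilde O(\varepsilon^3)\ge\sqrt k-\tilde O(\varepsilon^3).$$
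Therefore $Z(n)\ge z_L:=kL+L^{7/8}/2$ on $E$.

For each deterministic $n$, the variable $2Z(n)/s$ is stochastically dominated by a chi-squared variable with $K$ degrees of freedom. Thus $\mathbb E[e^{(1-1/L)Z(n)/s}]\le L^{K/2}$. There are at most $L^{2K}$ possible values of $n$, so
$$\mathbb P(E)\le L^{5K/2}e^{-(1-1/L)z_L/s}.$$
This proves (10).

Let $W_y=\sum_L\lceil e^L\rceil\mathbf 1\{y_L=y\}$ be the total number of plays of $y$ in Step 5. By (10) and Minkowski's inequality,
$$\|W_y\|_p<\infty\qquad\text{whenever }p\ge1\text{ and }ps\le k. \tag{11}$$

**Proof of (i) and of consistency.** Let $m_a(L)\le L^2$ be the largest number to which $a$ is brought up in epoch $L$. Time $T$ belongs to an epoch $L\le1+\log T$. Therefore
$$N_y(T)\le\max_{L\le1+\log T}m_y(L)+W_y\le(1+\log T)^2+W_y . \tag{12}$$
Part (i) follows from Markov's inequality and (11) with $s=1$ and $p=k$. Taking $k=1$ shows that $\mathbb E_\theta[R(T)]=O(\log^2T)$ for every $\theta$, including those with ties. So the algorithm is consistent.

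**Proof of (ii) and of optimality.** Let $\theta$ have a unique optimal action. Let $\eta^\varepsilon$ minimize $\Phi_\theta$ over $\mathcal F(\theta)$, now regarded as a function of the real parameter $\varepsilon>0$. It is bounded for small $\varepsilon$, by the comparison used in Lemma 5.

The graph of $\varepsilon\mapsto\eta^\varepsilon$ is defined by polynomial inequalities and quantifiers, so it is semialgebraic by the Tarski–Seidenberg theorem. A real semialgebraic function on $(0,1)$ is monotone on some interval $(0,\varepsilon_0)$ (van den Dries 1998, Chapters 2 and 3). Hence $\eta^\varepsilon$ converges to a limit $\eta^*$ as $\varepsilon\downarrow0$. Passing to the limit in $\Phi_\theta(\eta^\varepsilon)\le\Phi_\theta(\eta)$, for $\eta\in\mathcal O(\theta)$, shows that $\eta^*\in\mathcal O(\theta)$.

Let $G_L$ be the event that
$$|\bar X_a(n)-\mu_a(\theta)|\le\frac{\varepsilon^3}{1+\sqrt K}\qquad\text{for all }a\text{ and all }n_0\le n\le L^2 .$$
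Since $n_0\varepsilon^6\ge L^{1/8}$, we have $\mathbb P(G_L^c)\le2KL^2e^{-c'L^{1/8}}$ for some $c'>0$.

The fitted means in Step 1 are an orthogonal projection of the sample means. So on $G_L$, each fitted mean is within $\sqrt K\varepsilon^3/(1+\sqrt K)$ of the true mean. Thus $|\hat\lambda-\theta|=O(\varepsilon^3)$, the action $\hat y$ is optimal, and the checks in Steps 1 and 3 both pass.

Lemma 5 with $\lambda=\theta$, together with strong convexity, gives
$$\varepsilon^2|\bar\eta-\eta^\varepsilon|^2\le\Phi_\theta(\bar\eta)-\Phi_\theta(\eta^\varepsilon)=\tilde O(\varepsilon^3).$$
Hence on $G_L$, every sub-optimal $a$ has $m_a(L)\le(\eta^*_a+o(1))L$, with a deterministic $o(1)$. By (12),
$$N_a(T)\le(\eta^*_a+o(1))\log T+\sum_LL^2\,\mathbf 1\{G_L^c\}+W_a .$$

The last two terms do not depend on $T$. They have finite $L^p$ norms, by the bound on $\mathbb P(G_L^c)$ and by (11) with $k=ps$. Multiplying by $\Delta_a(\theta)$ and summing over $a$ proves (ii). The case $p=s=1$ shows that Algorithm 1 is optimized. ∎
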